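# Where Skewing Stops Working: Monotone DNF Formulas That Are Hard at Every Weight Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Skewing biases every variable toward a preferred setting, and a single weight factor controls the bias. Whatever the preferred settings, almost every weight factor exposes a relevant variable. We prove that this freedom does not suffice to learn DNF formulas, even monotone ones. We construct monotone formulas with $n$ variables and at most $n$ terms that statistical query algorithms of complexity $n^{(\log n)^c}$ cannot predict with constant advantage, although they may query every weight factor. The known superpolynomial lower bound for monotone DNF concerns the uniform distribution alone.

## 1. Introduction

Biased data can reveal structure that uniform data conceals. Skewing (Page & Ray, 2003) exploits this by choosing a preferred setting for each variable, called an *orientation*, and one weight factor $p$. Rosell et al. (2005) showed that for every non-constant Boolean function and every orientation, all but finitely many $p$ give some relevant variable nonzero gain. Quantitative results of this kind yield efficient algorithms for functions with few relevant variables (Arpe & Mossel, 2008; Hellerstein et al., 2009).

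Much more is possible when each variable has its own bias. DNF formulas are learnable in polynomial time if the learner chooses the product distributions (Bshouty & Feldman, 2002), or if the biases are perturbed independently at random (Kalai et al., 2009; Feldman, 2012). We ask whether the single parameter of skewing has comparable power. Monotone DNF formulas appear to be a favorable case. Every relevant variable has gain at every node of a tree and under every skew. Moreover, lowering the bias makes it rare for two terms to be satisfied together.

We show that the answer is negative for statistical query algorithms. These algorithms use their data only to estimate expectations, as gain computations, lookahead and Fourier methods do. Our learner receives the skewed distributions themselves and may choose the weight factors adaptively. It may use any $\frac12\log_2 n$ orientations fixed in advance. It still needs complexity $n^{(\log n)^{\Omega(1)}}$. The same targets show that smoothed learning of DNF fails in this model when one shared random bias replaces the independent ones.

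Feldman et al. (2011) proved statistical query lower bounds for monotone formulas of depth three. The closest earlier work is that of Foroughmand-Araabi and Goliaei (2026), who proved a superpolynomial lower bound for monotone DNF. Both results concern queries under the uniform distribution, whereas our formulas must resist a continuum of distributions at once.

We use several familiar ideas: orthogonality and moment matching in query lower bounds (Blum et al., 1994; Diakonikolas et al., 2017), random monotone DNFs (Talagrand, 1996), monotone substitutes for negation (Berkowitz, 1982), and iteration on shrinking complex domains (Nirenberg, 1972).

## 2. Theoretical Analysis of Learning from Skews

We first fix notation and give a condition under which a formula is hard at every bias. We then outline the construction of such a formula and derive the main result. Sections 3 and 4 carry out the construction.

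### 2.1. Notation and Definitions

Under $D_{(\sigma,p)}$, each variable independently agrees with $\sigma\in\{0,1\}^n$ with probability $p$. We allow all $p\in[0,1]$. When $\sigma$ is all ones we write $\mu_p$, with expectation $\mathbb E_p$.

A *statistical query* names a distribution and a function $\phi(x,y)\in[-1,1]$. Its answer is $\mathbb E\,\phi(x,f(x))$ up to an adversarial additive error, the *tolerance* (Kearns, 1998). An algorithm has *complexity* $q$ if it makes at most $q$ queries of tolerance at least $1/q$.

The *profile* of a function $F$ on the cube is the polynomial $p\mapsto\mathbb E_pF$. For a set $V$ of variables, $x_V$ is their product. We write $\partial_V\mathbb E_pF$ for the mixed derivative in $V$ of the multilinear extension of $F$ at $(p,\dots,p)$. The corresponding Fourier coefficient under $\mu_p$ is $\hat F(V)=(p(1-p))^{|V|/2}\partial_V\mathbb E_pF$.

Everything depends on one integer $K\to\infty$ and one large constant $C_0$. Set
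$$r=K^{80},\quad t=K^{94},\quad a=K^{C_0},\quad L=ta,\quad k=2^{K^3},\quad m=2^a,\quad N=km,$$
$$p_-=2^{-K^2},\quad p_*=2^{-K},\quad p_+=2p_*,\quad U_i=[\ln p_--i,\ \ln p_++i].$$

A quantity is *moderate* if it is at most $\exp(K^C)$ for a constant $C$ independent of $C_0$. For example, $a^{O(t)}$ and $k^{O(t)}$ are moderate. We choose $C_0$ so that all moderate quantities below are $o(e^{\sqrt a})$.

A quantity is *negligible* if it is $2^{-\omega(L)}$, and $\approx$ denotes equality up to a negligible error. We use the following case of the two-constants theorem.

> **(TC)** Suppose an analytic function is bounded by $2^{O(L)}$ on a disc and is negligible on a diameter. Then it is negligible on the concentric disc of one third the radius.

### 2.2. A Criterion for Hardness

**Lemma 2.1** *Let $h$ be a DNF of width $w$, and let $0<p\le\frac12$. Its profile has modulus at most 4 on the disc $|z-p|\le p/(40w)$. Its Fourier weight under $\mu_p$ above degree $d$ is $O(2^{-\Omega(d/w)})$.*

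*Proof.* Under the uniform distribution the tail bound is standard, as is $\sum_{|V|=d}|\hat h(V)|\le2(20w)^d$ (Mansour, 1995; O'Donnell, 2014, §4.4).

Fix each variable to 0 independently with probability $1-2p$. The profile of $h$ at $p(1+y)$ is the expected profile of the restriction at $(1+y)/2$. The first claim follows by summing a geometric series.

Averaged over restrictions, Fourier weight at degree $d$ is redistributed according to $\mathrm{Bin}(d,\frac1{2(1-p)})$. This gives the second claim. □

Call a function $f$ on $N$ variables *concealed* if $\partial_V\mathbb E_pf\approx\partial_{V'}\mathbb E_pf$ whenever $|V|=|V'|\le t$ and $\ln p\in U_1$. Let $f^\pi$ be $f$ with its variables permuted by a uniformly random $\pi$, and let $\bar f=\mathbb E_\pi f^\pi$.

**Lemma 2.2** *Let $f$ be a concealed DNF of width at most $L$. For $p\in[p_-,p_+]$ and $|\phi|\le1$,*
$$\mathbb E_\pi\big(\mathbb E_p[\phi\,(f^\pi-\bar f)]\big)^2\le2^{-L/2}.$$

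*Proof.* Let $D=f-\bar f$. By Lemma 2.1, Fourier degrees above $L^3$ contribute negligibly.

For $d\le L^3$, the functions on $d$-subsets of $[N]$ split into inequivalent irreducible $S_N$-modules $\mathcal V_0,\dots,\mathcal V_d$, with $\dim\mathcal V_j=\binom Nj-\binom N{j-1}$. Let $\phi_{d,j}$ and $D_{d,j}$ be the components of the degree-$d$ coefficient vectors. By Schur orthogonality, the degree-$d$ contribution has mean square
$$\sum_j\frac{\|\phi_{d,j}\|^2\|D_{d,j}\|^2}{\dim\mathcal V_j}.$$
For $j>t$ the dimension is at least $m^t=2^L$. It therefore suffices to show that $\sum_{j\le t}\|D_{d,j}\|^2$ is negligible.

For $d\le t$ this follows from concealment, since $N^t=2^{O(L)}$. Let $d>t$ and $|V|=t$. By Lemma 2.1 and (TC), $\partial_V\mathbb E_zD$ is negligible for $|z-p|\le p/(120L)$. Its Taylor coefficient of order $d-t$ gives
$$\Big|\sum_{S\supseteq V,\ |S|=d}\hat D(S)\Big|\le2^{-\omega(L)}(120L/p)^d.$$

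The inclusion matrix of $t$-sets in $d$-sets has row space $\bigoplus_{j\le t}\mathcal V_j$ and squared singular values $\binom{d-j}{t-j}\binom{N-t-j}{d-t}$ (Wilson, 1982). These are at least $(N/2d)^{d-t}$. Hence
$$\sum_{j\le t}\|D_{d,j}\|^2\le2^{-\omega(L)}N^t(120L/p)^{2d}(2d/N)^{d-t}\le2^{-\omega(L)}N^{2t},$$
which is negligible. □

### 2.3. Proof Idea

We divide the variables into $m$ blocks of size $k$. The partition is the secret. Each block evaluates the same list of monotone DNFs, called *marks*, and the target is a monotone function of the marks that occur.

Section 3 constructs marks that look symmetric to any $t$ variables of a block and have prescribed profiles. The low-order statistics of the target are then determined by its expectation $F(p_1,\dots,p_m)$ when block $b$ has bias $p_b$. We want $F$ to agree, to order $t$ around every point $(p,\dots,p)$, with the expectation of a symmetric function. Roughly, $F$ should depend only on the average bias $v$.

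The expected number of occurrences of a mark depends only on $v$ wherever its profile is linear. A rare monotone event cannot have a linear profile over a long interval. We therefore use many marks, each linear in a short window above its own threshold $\theta$. Conjunctions of $r$ such marks imitate the identity
$$\int_0^v\theta^I(v/\theta-1)^r\,\frac{d\theta}\theta=\text{const}\cdot v^I.$$
The integrand concentrates inside the linear windows, so only a small error remains.

That error must be removed to order $t$. Conjunctions of $t$ marks would make the formula as large as the lower bound we seek. However, the probability that a mark occurs in *some* block has the form $1-e^{-x}$, and this already contains every power of $x$. Combinations of these exponentials cancel the error to an order $t$ much larger than $r$. The gap between $t$ and $r$ makes the lower bound superpolynomial.

### 2.4. Main Result

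The following theorem is proved in Sections 3 and 4.

**Theorem 2.1** *There is a concealed monotone DNF $f$ on $N$ variables with width at most $L$ and $2^{O(L/K)}$ terms. It satisfies $\mathbb E_{p_+}f=o(1)$, and $\mathbb E_pf\ge2^{-O(L/K)}$ for $p\ge p_*^2$.*

**Theorem 2.2** *There are constants $c,C>0$ such that the following holds for all large $n$. For every set $\Sigma$ of at most $\frac12\log_2n$ orientations, there is a distribution over monotone DNFs on $n$ variables with at most $n$ terms that has the following property.*

*Consider any statistical query algorithm of complexity $n^{(\log n)^c}$ that may adaptively query all $D_{(\sigma,p)}$ and $\mu_p$, with $\sigma\in\Sigma$ and $p\in[0,1]$. Its queries can be validly answered so that:*

1. *With probability $1-o(1)$, its hypothesis has error at least $\frac12-o(1)$ under the uniform distribution.*
2. *For each $p\in[\frac14,\frac12]$, with probability $1-o(1)$, its hypothesis has error at least $n^{-C}$ under $\mu_p$.*

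*Proof.* Take $f$ from Theorem 2.1. Let $\ell=\lceil L/K^2\rceil$ and $M=\lceil\ln2/(p_*^\ell\,\mathbb E_{p_*}f)\rceil$, so $M=2^{O(L/K)}$. On disjoint sets of variables, form
$$G=\bigvee_{i=1}^M(A_i\wedge f^{\pi_i}),$$
where each $A_i$ is a conjunction of $\ell$ variables and the $\pi_i$ are independent. Let $\bar G=\mathbb E_\pi G$. We claim that for every $p\in[0,1]$ and $|\phi|\le1$,
$$\mathbb E_\pi\big(\mathbb E_p[\phi\,(G-\bar G)]\big)^2\le2^{-L/3}.\tag{1}$$
There are three cases.

- If $p\le p_-$, both functions have mean at most $(p_-/p_*)^\ell\le2^{-L/2}$.
- If $p\ge p_+$, both have mean at least $1-2^{-2^\ell}$.
- Otherwise, replace the $f^{\pi_i}$ by $\bar f$ one at a time. Lemma 2.2 bounds the root mean square of each change by $2^{-L/4}$, and there are $M$ changes.

Next, $\bar f$ is monotone and symmetric, so $\bar f\le2\mathbb E_{p_+}f=o(1)$ on inputs of weight at most $1.5p_*N$. For $p\in[p_*^2,p_*]$, the other inputs have negligible probability. The Efron–Stein inequality gives
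$$\mathrm{Var}_p\bar G\le Mp^\ell\,\mathbb E_p\bar f^2=o(\mathbb E_p\bar G).$$
Also $\mathbb E_{p_*}\bar G=\frac12+o(1)$. Consequently $\mathbb E_p\min(\bar G,1-\bar G)$ equals $\frac12-o(1)$ at $p_*$, and is at least $2^{-O(L/K)}$ throughout $[p_*^2,p_*]$.

Replace each variable of $G$ by a conjunction of $K$ fresh variables. The number of terms is unchanged, and bias $p$ on the new variables gives bias $p^K$ on the old ones. Choose $K$ as large as possible subject to our bound $2^{O(L/K)}$ on the numbers of variables and terms being at most $\sqrt n$. Then $\log n=\Theta(L/K)$ and $K=(\log n)^{\Omega(1)}$.

There are at least $\sqrt n$ coordinates on which each orientation in $\Sigma$ is constant. Place the formula on those coordinates. Every permitted distribution gives them a common bias, so (1) applies to every query, after conditioning on the old variables.

Fix the algorithm's coins, and answer as if the label were 1 with probability $\bar G(x)$. The resulting queries and hypothesis do not depend on the $\pi_i$. Suppose the complexity is at most $2^{L/10}=n^{\Omega(K)}$. By (1), Chebyshev's inequality and a union bound, all these answers are valid with probability $1-o(1)$. On the remaining targets, answer truthfully.

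The error of the hypothesis is one more expectation of the same kind. With probability $1-o(1)$ it is within $2^{-L/10}$ of the error against $\bar G$. The latter is at least $\mathbb E\min(\bar G,1-\bar G)$, which proves both claims. □

The distribution over targets does not depend on $p$. Part 2 therefore also applies when $p$ is drawn at random after the target is chosen.

## 3. Analysis of a Single Block

In this section we construct marks with prescribed statistics. We regard functions of $p$ also as functions of $u=\ln p$. The notation $F^{(j)}$ means differentiation in $p$.

We use two classical facts (Rivlin, 1990). The Lagrange polynomials for Chebyshev nodes are bounded by 2 on their interval. By Markov's inequality, a polynomial of degree $d$ bounded by 1 on an interval of length $l$ has $j$th derivative at most $(2d^2/l)^j/j!$ there.

### 3.1. Regular Functions

Call $\psi$ *$W$-regular* if it is analytic for $\operatorname{Re}u\in U_{10}$ and $|\operatorname{Im}u|\le1/W$, is positive on the real axis, and satisfies $\operatorname{Re}\partial_u\psi>0$. Apply the inequalities of Harnack and Carathéodory to $\partial_u\psi$. Within distance $1/(2W)$ of a real point $u_0$ away from the ends, they give
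$$|\partial_u^{j+1}\psi|\le O(j!\,(2W)^j)\operatorname{Re}\partial_u\psi,\qquad|\partial_u\psi|\le O(W)\,\psi(u_0).\tag{2}$$

The next lemma lets us extend a function from a short interval.

**Lemma 3.1** *Let $[u_1,u_2]$ be an interval and $h>0$, with $u_2-u_1$ and $1/h$ at most $a^{O(1)}$. Put $\kappa=4K/h$. There is an analytic function $s$ on $|\operatorname{Im}u|\le1/(100\kappa)$, real on the real axis, such that:*

1. *$s$ takes values within distance $h$ of $[u_1,u_2]$.*
2. *$s(u)\approx u$ when $\operatorname{Re}u\in[u_1,u_2]$.*
3. *$|\arg\partial_us|\le0.04$ and $|\partial_us|\le4\min(1,e^{K-\kappa d})$, where $d$ is the distance from $\operatorname{Re}u$ to the interval.*

*Proof.* Let $A(x)=1-\exp(-e^x)$. Define $s(u_1)=u_1$ and
$$\partial_us=A(\kappa(u-u_1)+K)\,A(\kappa(u_2-u)+K).$$
For $|\operatorname{Im}x|\le1$ we have $|A'/A|\le2$, $|A|\le\min(2,|e^x|)$ and $|1-A|\le\exp(-|e^x|/2)$. On the real axis $A\le1$. The claims follow by integration. □

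We call $F\circ s$ the result of *clipping $F$ to $[u_1,u_2]$ with margin $h$*.

### 3.2. Available Profiles

Fix $k'\in[k/2,k]$ and an integer $W\in[1,K^{79}a]$, and put $w=K^2W$. A function is *available with weight $C$* if, up to negligible error on $U_5$, it is a nonnegative combination of profiles of monotone width-$w$ DNFs on $k'$ variables, with coefficients summing to at most $C$. Constant DNFs are allowed.

**Lemma 3.2**

*(a) A $W$-regular function that is at most 1 on the real axis is available with weight 2.*

*(b) There is a moderate $C$ such that $Cp-p^j\psi(p)$ is available with moderate weight, for every $j\ge0$ and every profile $\psi$ of a monotone width-$w$ DNF.*

It is essential later that part (b) does not increase the width.

*Proof.* Consider the functions $p\mapsto\Pr[h(Y)=1]$, where $h$ is a monotone width-$w$ DNF on any number of variables, and the $Y_i$ are independent with $\Pr[Y_i=1]=1-e^{-c_ip}$. Let $\mathcal P$ be their closed convex hull under pointwise convergence.

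The class $\mathcal P$ is closed under $\varphi(p)\mapsto\varphi(cp)$ and under $(\varphi,\varphi')\mapsto\varphi+\varphi'-\varphi\varphi'$. Its members are limits of mixtures of width-$w$ profiles, so they satisfy the disc bound of Lemma 2.1. Disjoint terms with $c_i\to0$ show that it contains $1-\exp(-cp^w)$. Mixing over $c$ shows that it contains $cp^w/(1+cp^w)$.

Let $\mathcal B\varphi(p)=\mathbb E\,\varphi(\mathrm{Bin}(k',p)/k')$. Replace each $Y_i$ by the disjunction of $\mathrm{Poisson}(c_i)$ variables drawn uniformly from the $k'$ available ones. This shows that $\mathcal B\varphi$ is available with weight 1 for $\varphi\in\mathcal P$.

*Step 1: inverting $\mathcal B$.* Define $d_j(p)$ for $j\le L^2$ by requiring $\binom{k'}jd_j(p)$ to be the coefficient of $y^j$ in
$$\big(1+y(1-p)/p\big)^{k'p}(1-y)^{k'(1-p)}.$$
This expression is $O(1)$ for $|y|=\sqrt{|p|/k'}$. Hence $d_0=1$ and $|d_j(p)|\le k^{-j/3}$ for $j\ge1$ and complex $p$ with $\ln|p|\in U_{10}$. Put
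$$\mathcal DF=\sum_{j\le L^2}d_j(p)\,p^jF^{(j)}(p)/j!.$$
For $i\le L^2$, the value of $\mathcal D(p^i)$ at $p=l/k'$ is the mean of $x_1\cdots x_i$ over inputs of weight $l$. So $\mathcal B\mathcal DQ=Q$ for polynomials $Q$ of degree at most $L^2$.

Suppose $F$ is analytic and moderate on a disc of radius $p/a^2$ around a real $p$. Suppose also that $\varphi$ is moderate on $[0,1]$ and $\varphi\approx\mathcal DF$ at real points within a quarter of that radius. Then
$$\mathcal B\varphi(p)\approx F(p).\tag{3}$$
To see this, replace $F$ by its Taylor polynomial $Q$ of degree $L^2$. The binomial fraction leaves the quarter disc with probability at most $\exp(-kp/a^{O(1)})$. At every point $l/k'$ we have $|\mathcal DQ|\le\exp(a^{O(1)})$, so that event contributes negligibly.

*Step 2: analytic functions.* Let $F$ be analytic for $\operatorname{Re}u\in U_9$ and $|\operatorname{Im}u|\le1/(2W)$, and real on the real axis. Clip it to $U_8$ with margin $1/(8W)$. The result $\tilde F$ is analytic for $|\operatorname{Im}u|\le\pi/w$, and
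$$\tilde F(u)=\tilde F(-\infty)+\int\frac{\varrho(\tau)\,d\tau}{1+e^{-w(u-\tau)}},\qquad\varrho(\tau)=\frac w{2\pi}\int_{-\pi/w}^{\pi/w}\partial_u\tilde F(\tau+iy)\,dy.$$
To verify this, differentiate and take Fourier transforms. The two operations have the reciprocal multipliers $\frac{\pi\xi/w}{\sinh(\pi\xi/w)}$ and $\frac{\sinh(\pi\xi/w)}{\pi\xi/w}$.

The logistic kernel belongs to $\mathcal P$. Thus a moderate $F$ is negligibly close on $U_8$ to a signed combination from $\mathcal P$ of moderate weight. Suppose further that $F>0$ on the real axis and $\operatorname{Re}\partial_uF>0$. Then $|\arg\partial_uF|\le1$ within the margin, so $\varrho\ge0$. The combination is then nonnegative and has weight $\tilde F(+\infty)$.

*Step 3: part (a).* By (2) and the bounds on $d_j$, we have $\mathcal D\psi=(1+o(1))\psi$ on $U_9$. We also have $\operatorname{Re}\partial_u\mathcal D\psi>0$ on the rectangle of Step 2. Apply Step 2 to $\mathcal D\psi$, and then (3).

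*Step 4: complements in $\mathcal P$.* Let $\varphi\in\mathcal P$ and $\Delta=[1-\frac1{400w},1+\frac1{400w}]$. For $c\in\Delta$, the function $\varphi(cp)$ is negligibly close to a polynomial in $c$ of degree $L^2$. The Legendre reproducing kernel therefore gives
$$\varphi(p)\approx\int_\Delta\varphi(cp)\,\kappa(c)\,dc,\qquad|\kappa|\le a^{O(1)},$$
with $\kappa$ independent of $p$.

Let $\varphi_0(p)=\int\varphi(e^\tau p)e^{-\tau^2}d\tau$. For a moderate $C_1$, the function $C_1\varphi_0-\varphi$ is thus negligibly close to a nonnegative combination from $\mathcal P$. The function $\varphi_0$ is entire in $u$, with derivative $O(1)$ on $|\operatorname{Im}u|\le1$. So $C_2p-C_1\varphi_0$ is 1-regular for a moderate $C_2$. By Step 2, $C_2p-\varphi$ is negligibly close to a nonnegative combination from $\mathcal P$ of moderate weight.

*Step 5: part (b).* Let $F=p^j\psi$. Take $L^2+1$ Chebyshev nodes $c_i\in\Delta$, and interpolate $F$ at the points $1-e^{-c_ip}=p(c_i+O(|p|))$. Since $|p|=O(2^{-K})$, Markov's inequality shows that moving the nodes changes their Lagrange polynomials by $o(1)$. Applying $\mathcal D$ to the interpolant gives, for real $p$,
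$$\mathcal DF(p)\approx\sum_i\kappa_i(p)\,(1-e^{-c_ip})^j\,\psi(1-e^{-c_ip}).$$
The $\kappa_i$ are analytic in $p$. They are bounded by 4, by Markov's inequality and the bounds on $d_j$.

The last factor in each summand lies in $\mathcal P$, and Step 2 applies to the rest. A product of two members of $\mathcal P$ is a signed combination of three. So $\mathcal DF$ is negligibly close to a signed combination from $\mathcal P$ of moderate weight. By Step 4, $Cp-\mathcal DF$ is negligibly close to a nonnegative one. Now use (3) and $\mathcal Bp=p$. □

### 3.3. Realizing Many Marks at Once

Let $\mathcal M$ be a set of marks of moderate size. Mark $j$ has an integer *length* $a_j\in[a/(2K^2),a]$ and a function $\psi_j$ that is at most 1 on the real axis. There are two kinds of marks.

- For a *narrow* mark, $\psi_j$ is $K^8a$-regular and $w_j=K^{10}a$.
- For a *wide* mark, $\psi_j$ is $K^{79}a$-regular and $w_j=K^{81}a$.

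Put $y_j=e^{a_j/K}$ and $Z=e^{2a/K^4}$. Note that $y_j\ge Z^{20}$, and that every fixed positive power of $Z$ exceeds all moderate quantities. Write $(k)_i=k(k-1)\cdots(k-i+1)$.

**Theorem 3.1** *There are polynomials $\rho_S$, indexed by nonempty $S\subseteq\mathcal M$ and independent of the $\psi_j$, such that*
$$\sum_{S\supseteq T}|\rho_S(p)|\le Z^{-5}\prod_{j\in T}y_j|p|^{a_j}\qquad(T\ne\emptyset,\ |p|\le e^{12}p_+).\tag{4}$$
*Define $q_{\{j\}}=Z^{-4}y_jp^{a_j}\psi_j+\rho_{\{j\}}$, define $q_S=\rho_S$ for $|S|\ge2$, and let $q_\emptyset=1-\sum_{S\neq\emptyset}q_S$. There are monotone DNFs $g_j$ on $k$ variables whose joint output $g(x)=\{j:g_j(x)=1\}$ satisfies*
$$\sum_S\Big|\partial_V\mathbb E_p\mathbf 1[g=S]-\frac{q_S^{(|V|)}(p)}{(k)_{|V|}}\Big|\approx0\qquad(|V|\le t,\ \ln p\in U_2).\tag{5}$$
*The formula $g_j$ has at most $e^{L/K}k^{2w_j}$ terms, and its terms $T$ satisfy $\sum_Te^{-|T|/K}\le k^{2w_j}$.*

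Random formulas would have sampling errors far too large for (5). We add adjustable terms and cancel those errors topologically.

*Proof.* *Levels and atoms.* A *level* is a nonempty multiset $\nu$ of marks. It has length $a_\nu=\sum_{j\in\nu}a_j$, and we put $y_\nu=e^{a_\nu/K}$. A *type* is a pair $(\nu,S)$ with $a_\nu\le L$, where $S$ is a nonempty set of marks from $\nu$ that includes a wide mark if $\nu$ does. Since $|\nu|\le2K^2t$, the number of types is moderate.

An *atom of level $\nu$* is a function $x_U\wedge h$, where $|U|\ge a_\nu$ and $h$ is a monotone DNF of width at most $\max_{j\in\nu}w_j$ on the other variables.

Let $\operatorname{st}(F)=(\partial_V\mathbb E_pF)_{|V|\le t}$, a vector of polynomials in a space of moderate dimension. At each level, choose atoms $P_1,P_2,\dots$ whose statistics form a basis of maximum volume for the span of the statistics of all its atoms. By Cramer's rule, every atom has coordinates in $[-1,1]$.

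Only the representations $(k-j,j)$ of $S_k$ with $j\le t$ occur in these statistics. Let $\Gamma(\pi)$ be the sum of their characters, each multiplied by its dimension. Then $|\Gamma|\le k^{2t}$ and $\mathbb E_\pi\Gamma(\pi)\operatorname{st}(F^\pi)=\operatorname{st}(F)$. Put $c=k^{-2t}/2$.

We sample a *positive* or *negative copy* of $P_i$ as follows. Choose $\pi$ uniformly, retain $P_i^\pi$ with probability $(1\pm c\Gamma(\pi))/2$, and otherwise use the zero function. Its expected statistic is
$$\tfrac12\operatorname{st}(\mathbb E_\pi P_i^\pi)\pm\tfrac c2\operatorname{st}(P_i).\tag{6}$$

*Control slots.* A *slot* of type $(\nu,S)$ holds an atom of level $\nu$ and turns on the marks in $S$ when that atom is true. The formula $g_j$ is the disjunction of the slots that turn on $j$. For each type, each basis index $i$ and each sign, we create $T_\nu=\Theta(y_\nu Z^{-7})$ *control slots* holding copies of $P_i$ of that sign.

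If all marks of $\nu$ are of one kind, these copies are independent. Otherwise write $\nu=\nu'+\nu''$ for its narrow and wide parts, and let $S'$ and $S''$ be the corresponding parts of $S$. Designate $a_{\nu'}$ variables in the set $U$ of $P_i$ as its *prefix*. Form $\lceil y_{\nu'}Z^{-6}\rceil$ independent groups, each with $\lceil y_{\nu''}/Z\rceil$ slots. Within a group the permutations agree on the prefix and are otherwise independent.

The product of a group's prefix variables turns on $S'$, and its slots turn on only $S''$. When $S'\ne\emptyset$, the prefix counts as a permanent slot of type $(\nu',S')$. In this way no narrow mark contains a wide DNF.

For each type and index we introduce a parameter in $[0,T_\nu]$. At an integer value $l$, the first $l$ positive slots and the last $T_\nu-l$ negative slots are active. Between integers, we turn one slot on and another off by conjoining them with moving lexicographic thresholds. Randomizing between consecutive thresholds makes all statistics continuous in the parameters. A lexicographic threshold is a monotone DNF with at most $k+1$ terms. It is also a sum of at most $k+1$ conjunctions of literals.

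*Fixed slots.* By (6), the expected total statistic of the control slots and prefixes of a type is that of a symmetric function, plus
$$\sum_ic\,(l_i-T_\nu/2)\operatorname{st}(P_i).\tag{7}$$
Here $l_i$ are the parameters. Nonintegral values cause only a moderate change in the coordinates.

The symmetric function does not depend on the parameters. Its profile is $p^{a_\nu}$ times a nonnegative combination of functions $p^j\psi$, with total weight at most a moderate multiple of $y_\nu Z^{-6}$.

Apply Lemma 3.2 with $k'=k-a_\nu$. It lets us add at most $4y_\nu Z^{-4}$ independent, uniformly permuted *fixed slots* so that the symmetric part has profile negligibly close to
$$Z^{-5}y_\nu p^{a_\nu+1}+\mathbf 1[\nu=\{j\}]\,Z^{-4}y_jp^{a_j}\psi_j.\tag{8}$$

Apply Hoeffding's inequality to the independent slots and groups, with a union bound over initial segments. With probability $1-o(1)$, every coordinate of the actual total is within $y_\nu Z^{-8}$ of its expectation, for all types and parameter values.

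*Overlaps.* Represent an output $S$ by a symbol $[S]$, with $[S][T]=[S\cup T]$ and $[\emptyset]=1$. Then $[g(x)]$ is a product. An ungrouped slot $P$ contributes the factor $1+P([S]-1)$. A group with prefix $X$ and slots $Q_l$ contributes
$$1+X([S']-1)+\sum_{A\ne\emptyset}\Big(\prod_{l\in A}Q_l\Big)[S']\,([S'']-1)^{|A|}.$$
Give the summand indexed by $A$ the level $\nu'+|A|\nu''$. Expand the whole product, adding levels.

Put $\beta_S=[S]-1$ if $S$ is narrow, and $\beta_S=[S]-[S']$ otherwise. The terms consisting of a single slot of type $(\nu,S)$ have symbol $\beta_S$. Call all other nonconstant terms *overlaps*.

When $a_\nu\le L$, the symbol of an overlap of level $\nu$ is a moderate combination of the $\beta_S$ for types $(\nu,S)$. Indeed, its coefficients sum to zero. If $\nu$ has a wide mark, the symbol also vanishes when all wide marks are erased.

Up to moderate factors, there are at most $y_\nu Z^{-4}$ summands of level $\nu$ in all the factors together. At most $y_\nu Z^{-8}$ of them have $|A|\ge2$. So for $a_\nu\le2L$, the number of possible overlaps of level $\nu$ is at most a moderate multiple of $y_\nu Z^{-8}$.

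Functions $x_U(1-h)$, with $h$ of a given width, are closed under multiplication. They include all conjunctions of literals. Hence an overlap, with any thresholds, is a moderate signed sum of functions $x_U\wedge h$ with $|U|\ge a_\nu-z$. Here $z$ counts coincidences among $a_\nu$ randomly placed variables, with shared prefixes counted once. For $A_0=O(L^2/p_-)$ we have
$$\mathbb E A_0^z\le(1+4A_0L/k)^{2L}\le2.\tag{9}$$

To enlarge $U$ by one, multiply by $\sum_ix_i\prod_{l<i}(1-x_l)$, taken over $\lceil L^2/p_-\rceil$ variables outside $U$. This sum equals 1 except with probability $e^{-\Omega(L^2)}$. Thus, up to negligible error, an overlap with $a_\nu\le L$ is a signed sum of atoms of level $\nu$. Their number is at most a moderate multiple of $A_0^z$.

By (9) and a first-moment bound, with probability $1-o(1)$ the overlaps contribute at most $y_\nu Z^{-7.5}$ to each coordinate of each type. This bound is uniform in the parameters.

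If a term with $a_\nu>L$ is nonzero at $x$, then so is one with $L<a_\nu\le2L$. There are $2^{O(L/K)}$ possible terms of the latter kind. By (9), each has expected probability $2^{-\Omega(KL)}$ at the top of $U_5$. With probability $1-o(1)$, all these terms therefore vanish outside one set of negligible measure, uniformly in $p$ and in the parameters. The sum of the shorter terms is bounded by $2^{O(L)}$, so discarding the longer ones has negligible effect.

*Cancelling the errors.* Fix an outcome satisfying all these bounds. For each type and index $i$, take coordinate $i$ of the total contribution of slots and overlaps, after subtracting the symmetric part. This is a continuous function of the parameters. Since $cT_\nu\gg y_\nu Z^{-7.5}$, expression (7) shows that it is negative when $l_i=0$ and positive when $l_i=T_\nu$.

The Poincaré–Miranda theorem states that continuous functions on a box, with these signs on opposite faces, have a common zero (Kulpa, 1997). Take such a zero and round the randomized thresholds. Rounding changes a moderate number of inputs, each of probability at most $e^{-kp}$.

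The statistics of $[g]$ are now negligibly close to those of a symmetric function. Its profile is negligibly close to 1 plus the sum, over all types, of (8) times $\beta_S$. Let $\rho_S$ be the coefficient of $[S]$ coming from the first terms of (8). Inequality (4) follows by summing a geometric series, since $\sum_jy_j|p|^{a_j}=o(1)$.

For a symmetric function, $\partial_V\mathbb E_p$ is the $|V|$th derivative of the profile divided by $(k)_{|V|}$. Applying (TC) on discs of radius $p/k$ gives (5).

Finally, each type has at most $y_\nu$ slots. Each slot of $g_j$ has at most $(k+1)^{w_j+1}$ terms, all of length at least $a_\nu$. This gives both size bounds. □

## 4. Analysis of Many Blocks

We now choose the marks and combine $m$ blocks. Define
$$\delta=K^{-6},\quad\alpha=(1+\delta)a,\quad I=r\alpha,\quad\varepsilon=2^{-K^{100}},\quad B=K^{54},\quad W=K^{75}a,\quad\rho=B/W.$$
Note that $a^{O(t)}\ll\varepsilon^{-0.01}$, that $\delta^2r=K^{68}$, and that $t/\sqrt B=K^{67}$.

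Give block $b$ the bias $e^{u_b}$. Write $\langle\lambda\rangle=\frac1m\sum_b\lambda(u_b)$ and $v=\langle e^u\rangle$. A point of $\mathbb C^m$ is *near-diagonal* if all its coordinates are within $2\rho$ of one real $u_0\in U_{11}$. The *rate* of mark $j$ is $\lambda_j=mZ^{-4}y_jp^{a_j}\psi_j$.

### 4.1. The Formula

For each $\tau\in\varepsilon\mathbb Z\cap U_{12}$, use the local notation
$$x=a(u-\tau),\qquad\Lambda(x)=a(e^{x/a}-1),\qquad x^*=\frac1{1+\delta},\qquad y=\frac Wa(x-x^*).$$
The function $\Lambda$ is affine in $p$, and equals $x+O(1/a)$ for bounded $x$.

*Narrow marks.* Clip $\Lambda(x)e^{-x}$ to $x\in[x_1,1-\delta/4]$, with margin $\delta/100$ in $x$. By continuity we can choose $x_1\in[0,\delta/100]$ so that the clipped argument tends to 0 at $-\infty$. The result $h(x)$ is $K^8a$-regular.

A narrow mark at $\tau$ has length $a$ and function $e^{\delta a\tau}h$. With $J=mZ^{-4}e^{a/K}$, its rate is
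$$\lambda_\tau=Je^{\alpha u}G(x),\qquad G(x)=e^{-\delta x}h(x).$$

Let $G^*=G(x^*)=\frac{1+O(1/a)}{e(1+\delta)}$. We have $h\le1/e+O(1/a)$ on the real line, and Lemma 3.1 gives $G\le1/5$ for $x\le1/10$. Therefore
$$G(x)\le G^*e^{-\delta^2/7-\delta\max(x-1,0)}\qquad\text{for real }x\notin[\tfrac1{10},1-\tfrac\delta3].\tag{10}$$

*Wide marks.* All wide marks at $\tau$ have the same length $a'$, chosen so that $mZ^{-4}e^{a'/K+a'\tau}\in[e^{\sqrt a},e^{2\sqrt a}]$. Then $a/(2K^2)\le a'\le2a/K$. To *extend* a function from an interval, divide it by $e^{a'(u-\tau)}$, clip it, and multiply back.

Let $S$ be the extension of $1+\Lambda$ from $x\in[0,2]$ with margin $\frac1{10}$ in $x$, plus $e^{-K^{70}}e^{a'(u-\tau)}e^u$.

For each partition $\mu=(\mu_1,\dots,\mu_l)$ of an integer $1\le d\le t$ and each choice of signs $s_i$, define
$$R(y)=2+y+\frac1l\sum_is_i(y/4)^{\mu_i}.$$
We call $d=d(R)$ the *order* of $R$. There are at most $3^d$ choices of order $d$. Let $\hat R$ be the extension of $R$ from $|y|\le\frac12$ with margin $\frac18$ in $y$.

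Let $\gamma_0,\dots,\gamma_t$ be the Chebyshev nodes of $[0,t/\sqrt B]$. Put $\omega_R=8^{-d(R)}/a$ and
$$S_0=S-\sum_{R,i}\omega_R\gamma_i\hat R.$$

After division by $e^{a'(u-\tau)}$, the functions $S$, $\hat R$ and $S_0$ are $K^2W$-regular and lie between positive constants on the real axis. For $S$ and $\hat R$ this follows from Lemma 3.1 and $|R'-1|\le\frac14$ on $|y|\le1$. In fact $S$ is even $K^2a$-regular. For $S_0$, compare the $u$-derivatives of the divided functions:

- If $|\operatorname{Re}x-x^*|\le\frac12$, that of $S$ has real part at least $a/2$, and that of the sum is $O(t^2W/a)=o(a)$.
- Elsewhere the corresponding bounds are $e^{-2K^{70}}$ and $e^{-K^{75}}$.

*Pieces.* A *condition* requires each of at most two wide marks to occur in some block. Its *value* is $Y=\prod(1-e^{-\langle\lambda\rangle})$, taken over their rates. At each $\tau$ we use the following conditions, with weights $\omega_Y$.

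| Rates of the marks | Weight | Adjustable |
|---|---|---|
| none | $1$ | yes |
| $\gamma_i\hat R$ | $\omega_R$ | yes |
| two marks of rate $2^{-j-1}\gamma_i\hat R$, for $0\le j<K^{100}$ | $2^j\omega_R$ | no |
| $\varepsilon S_0$ | $1/\varepsilon$ | no |

Each $\tau$ and each condition give one *piece*, with its own marks. The piece is true when three things happen:

1. Its $r$ narrow marks, each of rate $\lambda_\tau$, occur in $r$ distinct blocks.
2. Its condition holds.
3. A further wide mark, of rate $\varepsilon^2(\omega_YS+\varphi_Y)$, occurs in some block.

The functions $\varphi_Y$ are corrections to be chosen. They are zero unless $Y$ is adjustable. Let $f_0$ be the disjunction of all pieces. The total number of marks is moderate.

Let $F[\varphi](u_1,\dots,u_m)$ be the expectation of $f_0$, computed formally with independent block outputs of weights $q_S(e^{u_b})$ from Theorem 3.1. This is a polynomial in the rates, so it makes sense for complex arguments.

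### 4.2. Its Expectation

Let $H_\tau=\langle\lambda_\tau\rangle/(Jv^\alpha)$, and put
$$E(x)=\big(\Lambda e^{-(1+\delta)x}\big)^r(1+\Lambda)(2+\Lambda),\qquad c_0=\frac1a\int_0^1E(x)\,dx,\qquad C_*=\varepsilon c_0J^r.$$
Then $c_0$ is within a factor $a^{O(1)}$ of $(G^*)^r$. Define
$$M_0=\frac\varepsilon{c_0}\sum_\tau H_\tau^r\langle S\rangle(1+\langle S\rangle),\qquad\mathcal L\varphi=\frac\varepsilon{c_0}\sum_\tau H_\tau^r\sum_Y\langle\varphi_Y\rangle Y.$$

**Lemma 4.1** *At near-diagonal points, $M_0=1+O(e^{-K^{68}/9})$.*

*Proof.* Put $x_0=a(u_0-\tau)$. By (2),
$$H_\tau=G(x_0)(1+O(K^{-13})).\tag{11}$$
In the $r$th power, the error factor is $e^{O(K^{67})}$. Since $|S|=O(e^{\max(x_0,0)})$, inequality (10) shows that the $\tau$ with $x_0\notin[\frac1{10},1-\frac\delta3]$ contribute $O(e^{-K^{68}/8})$.

For the other $\tau$, both $\lambda_\tau$ and $S$ are affine in $p$ up to relative error $O(e^{-K^{70}})$. Their averages can therefore be evaluated at $v$, and the summand becomes $E(a(\ln v-\tau))$.

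Replace the sum by an integral, at a cost of $\varepsilon a^{O(t)}$. Since $E$ is entire, we can move the path of integration to $[0,1]$. Along the two connecting segments, $|E|\le(G^*)^re^{-K^{68}/8}$. The integral over $[0,1]$ contributes exactly 1. □

Let $\Omega_0$ be the rectangle $\operatorname{Re}u\in U_{11}$, $|\operatorname{Im}u|\le1/(K^3W)$. For corrections analytic on a rectangle $\Omega\subseteq\Omega_0$, define
$$\|\varphi\|_\Omega=\max_{\tau,Y}\ \sup_{u\in\Omega}\ \frac{|\varphi_Y(u)|}{\omega_Y}\exp\big(\tfrac12\cosh(K\operatorname{Re}y)\big).$$

**Lemma 4.2** *If $\|\varphi\|_\Omega\le a^{-10}$, then at near-diagonal points of $\Omega^m$,*
$$\frac{F[\varphi]}{C_*v^I}=M_0+\mathcal L\varphi+O(\varepsilon^{0.9}).$$

*Proof.* Let $\bar\lambda=J\max_b|e^{u_b}|^\alpha$ and $\eta=e^{-a/(2K^4)}$. Narrow rates have modulus at most $\bar\lambda\le2^{-Ka/2}$. Each wide rate satisfies $\operatorname{Re}\lambda_j\ge|\lambda_j|/2$ and $|\psi_j|\ge e^{-3\sqrt a}$. Also $\sum_j|\lambda_j|/m\le\eta$.

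Expand $f_0$ by inclusion–exclusion over sets $\mathcal Q$ of pieces. Expand the requirements on their wide marks in the same way, as events that a set $\mathcal J$ of wide marks never occurs.

In one block, let $Q_T$ be the weight of the event that no mark of $\mathcal J$ occurs and that, among the narrow marks of $\mathcal Q$, exactly the set $T$ occurs. Using (4) and $|p|^{-\delta a}\le e^{a/K^4}$, we get
$$Q_{\{j\}}=\frac{\lambda_j+O(\eta\bar\lambda)}m,\qquad\sum_{T'\supseteq T}|Q_{T'}|\le\frac{\eta\bar\lambda^{|T|}}m\quad(|T|\ge2),$$
$$Q_\emptyset=1-\frac1m\Big(\sum_{j\in\mathcal J}\lambda_j(1+O(\eta))+O(\eta)\Big).$$
Since the wide rates have positive real part, $\sum_T|Q_T|\le1+O(\eta)/m$. For the same reason, the product of $Q_\emptyset$ over all but $r$ blocks is
$$\exp\Big(-\sum_{j\in\mathcal J}\langle\lambda_j\rangle\Big)+O(r\eta).$$

Choose a witnessing block for every narrow mark. Summing over these choices bounds the absolute weight of all relevant configurations by $2(2|\mathcal M|\bar\lambda)^{r|\mathcal Q|}$. Hence the sets with $|\mathcal Q|\ge2$ contribute at most $\eta\bar\lambda^r$ in total.

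For a single piece, consider configurations in which a narrow mark repeats or two narrow marks share a block. The same count bounds their weight by a moderate multiple of $\eta\bar\lambda^r$. In the remaining sum, dropping the requirement of distinct blocks has a similar cost. Up to a moderate multiple of $\eta\bar\lambda^r$, therefore,
$$F[\varphi]=\sum_\tau\langle\lambda_\tau\rangle^r\sum_Y\big(1-e^{-\varepsilon^2\langle\omega_YS+\varphi_Y\rangle}\big)Y.$$

The identity $(1-e^{-z})+(1-e^{-z/2})^2=2(1-e^{-z/2})$ telescopes the table of conditions:
$$\sum_Y\omega_YY=1+\sum_{R,i}\omega_R\frac{1-e^{-\varepsilon\gamma_i\langle\hat R\rangle}}\varepsilon+\frac{1-e^{-\varepsilon\langle S_0\rangle}}\varepsilon.$$
Apply $1-e^{-z}=z+O(|z|^2)$, valid for $\operatorname{Re}z\ge0$, in both displays. The main term of the second is $1+\langle S\rangle$.

After normalization, the resulting errors total $\varepsilon a^{O(t)}$. Their growth $e^{O(\max(x_0,0))}$ is dominated by the decay of $H_\tau^r$ given by (10) and (11). Finally, $\bar\lambda^r/|C_*v^I|$ is moderate, so the errors involving $\eta$ are smaller still. □

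### 4.3. Removing the Error

The following lemma is what allows $t\gg r$.

**Lemma 4.3** *Let $P(y_1,\dots,y_m)$ be a symmetric polynomial of degree at most $t$, bounded by 1 when all $|y_b|\le B/2$. Let $|y_0|\le1$. To order $t$ at $(y_0,\dots,y_0)$,*
$$P=c_\emptyset+\sum_{R,i}c_{R,i}\big(1-e^{-\gamma_i\langle R\rangle}\big),$$
*where $|c_\emptyset|\le e^{O(K^{67})}$ and $|c_{R,i}|\le8^{-d(R)}e^{O(K^{67})}$. The coefficients are linear in $P$ and analytic in $y_0$.*

*Proof.* Write $P=\sum_\mu c_\mu\prod_i\langle y^{\mu_i}\rangle$, summing over partitions of size at most $t$. We first show that $|c_\mu|\le2(8/B)^{|\mu|}$.

Rescale to the unit polydisc. Any numbers $m_1,\dots,m_t$ with $|m_j|\le4^{-j}$ are the moments of the probability density $1+2\operatorname{Re}\sum_j\bar m_jz^j$ on the unit circle. Its $m$ quantiles reproduce those moments within $O(t/m)$. Let $A=\max_\mu|c_\mu|(B/8)^{|\mu|}$. Cauchy's estimate in the variables $m_j$ gives $A\le1+At^{O(t)}/m$, so $A\le2$.

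For a partition with $l$ parts, averaging over the signs in $R$ gives
$$\prod_i\langle(y/4)^{\mu_i}\rangle=\frac{l^l}{l!}\,\mathbb E_s\big[s_1\cdots s_l\,\langle R\rangle^l\big].$$
So $P$ is a constant plus terms $c_R\langle R\rangle^l$, with $l\le d(R)$ and $|c_R|\le(O(1)/B)^{d(R)}$.

Put $z=\langle R\rangle$ and $z_0=R(y_0)$, so $|z_0|\le4$. Modulo $(z-z_0)^{t+1}$, the function $e^{-\gamma(z-z_0)}$ is a polynomial of degree $t$ in $\gamma$. Let $Q_i$ be the Lagrange polynomials for the nodes $\gamma_i$. To the same order,
$$z^l=\sum_ie^{-\gamma_iz}\,e^{\gamma_iz_0}\,(-\partial_\gamma)^l\big[e^{-\gamma z_0}Q_i(\gamma)\big]_{\gamma=0}.$$

Markov's inequality gives $|\partial_\gamma^jQ_i(0)|\le2(2t\sqrt B)^j/j!$. After multiplication by $8^{d(R)}|c_R|$, each coefficient is therefore at most
$$2e^{4t/\sqrt B}\sum_{j\le l}\frac{(O(t/\sqrt B))^j}{j!}=e^{O(K^{67})}.\qquad\square$$

**Lemma 4.4** *There are corrections $\varphi$ for which all marks satisfy the hypotheses of Theorem 3.1 and the following holds. Let $\Phi(u_1,\dots,u_m)$ be the expectation of the average of all monomials $x_V$ with $|V|=I$. All derivatives of $F[\varphi]-C_*\Phi$ of order at most $t$ are negligible at $(u,\dots,u)$, for every $u\in U_{10}$.*

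*Proof.* For a symmetric analytic function $X$, let $T_\zeta X$ be its Taylor polynomial of degree $t$ at $(\zeta,\dots,\zeta)$, as a function of the displacement. Let $\|X\|_\Omega$ be the supremum of $|T_\zeta X|$ over $\zeta\in\Omega$ and displacements with coordinates at most $\rho$. If $|X|\le1$ on the polydiscs of radius $\rho'\le\rho$ around these points, then
$$\|X\|_\Omega\le(t+1)(\rho/\rho')^t.\tag{12}$$

Obtain $\Omega_{j+1}$ from $\Omega_j$ by moving each side inward by $1/(4LK^3W)$. With this value of $\rho'$, the bound in (12) is $a^{O(t)}$.

*An approximate inverse.* We construct a linear map $\mathcal S$ satisfying
$$\|\mathcal SX\|_{\Omega_j}\le e^{O(K^{67})}\|X\|_{\Omega_j},\qquad\|\mathcal L\mathcal SX-X\|_{\Omega_{j+1}}\le\varepsilon^{0.8}\|X\|_{\Omega_j}.\tag{13}$$

Fix $\tau$ and $\zeta\in\Omega_j$. Let $\tilde\zeta$ be the image of $\zeta$ under the clipping map used for $\hat R$. Apply Lemma 4.3, centered at $\tilde\zeta$, to the Taylor polynomial there of
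$$c_0H_\tau^{-r}\cdot(T_\zeta X)(u_1-\tilde\zeta,\dots,u_m-\tilde\zeta).$$
By (11), this polynomial is bounded by $e^{O(K^{67})}\|X\|_{\Omega_j}$ on the required polydisc. We obtain a coefficient $c_Y(\zeta)$ for each adjustable condition.

Let $\chi_\tau$ be the multiple of $\exp(-\cosh Ky)$ with $\int\chi_\tau\,du=1$. Define $(\mathcal SX)_Y=\chi_\tau c_Y$. The first bound in (13) follows.

For the second bound, put
$$X_\zeta=\frac\varepsilon{c_0}\sum_\tau H_\tau^r\sum_Y\chi_\tau(\zeta)\,c_Y(\zeta)\,Y.$$
If $|\operatorname{Re}y(\zeta)|\le\frac14$, then $\tilde\zeta\approx\zeta$ and $\hat R\approx R$ nearby. For all other $\tau$, the factor $\chi_\tau(\zeta)$ is negligible. Comparison with an integral gives $\varepsilon\sum_\tau\chi_\tau(\zeta)=1+O(\varepsilon a^{O(1)})$. Hence $D_\zeta=T_\zeta(X_\zeta-X)$ is bounded by $\varepsilon^{0.9}\|X\|_{\Omega_j}$ on displacements at most $\rho$.

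Now $\mathcal L\mathcal SX=\frac1m\sum_bX_{u_b}$. Thus $\mathcal L\mathcal SX-X$ differs from
$$\frac1m\sum_bD_{u_b}(u_1-u_b,\dots,u_m-u_b)$$
by a function whose derivatives of order at most $t$ vanish on the whole diagonal. Inequality (12) completes the proof of (13).

*Iteration.* Start with $\varphi^1=0$, and define
$$X_j=\frac{C_*\Phi-F[\varphi^j]}{C_*v^I},\qquad\varphi^{j+1}=\varphi^j+\mathcal SX_j.$$
Sampling $I$ variables with replacement produces a repeat with probability at most $I^2/N$. So $\Phi/v^I=1+O(\varepsilon)$ at near-diagonal points.

Apply (12) with radius $\rho$ to Lemma 4.1, and with the smaller radius to the error in Lemma 4.2. This gives $\|X_1\|_{\Omega_1}\le e^{-K^{68}/10}$.

The error in Lemma 4.2 is analytic in $\varphi$ on the ball of radius $a^{-10}$. By Cauchy's estimate, it has Lipschitz constant at most $\varepsilon^{0.8}$ on the ball of half that radius. Together with (12) and (13), this gives inductively
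$$\|X_{j+1}\|_{\Omega_{j+1}}\le\sqrt\varepsilon\,\|X_j\|_{\Omega_j},\qquad\|\varphi^{j+1}\|_{\Omega_j}\le e^{-K^{68}/11}.$$
Take $\varphi=\varphi^L$. Then $\|X_L\|_{\Omega_L}$ is negligible, which gives the claim about derivatives.

*Regularity.* The corrections are real on the real axis, and $\Omega_L$ contains the rectangle needed for $K^4W=K^{79}a$. The $u$-derivative of $e^{-a'(u-\tau)}\varphi_Y/\omega_Y$ is $o(1)$ when $|\operatorname{Re}x-x^*|\le\frac12$, and is negligible elsewhere. The corresponding derivative for $S$ has real part at least $a/2$ and $e^{-2K^{70}}$ in these two regions. So every corrected function $\psi_j$ is regular. It is at most 1 by the choice of $a'$. □

### 4.4. Proof of Theorem 2.1

Take the corrections from Lemma 4.4, and realize the marks by Theorem 3.1. Let $V$ be a set of at most $t$ variables, meeting block $b$ in $V_b$. By independence of the blocks and (5),
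$$\partial_V\mathbb E_pf_0\approx\Big(\prod_b\frac1{(k)_{|V_b|}}\frac{\partial^{|V_b|}}{\partial p_b^{|V_b|}}\Big)F[\varphi]\ \Big|_{p_1=\dots=p_m=p}.$$

By Lemma 4.4, we may replace $F[\varphi]$ by $C_*\Phi$. The right side is then exactly $\partial_V\mathbb E_p$ of a symmetric function of all $N$ variables, so it depends only on $|V|$ and $p$. Thus $f_0$ is concealed. Taking $V=\emptyset$ gives $\mathbb E_pf_0\approx C_*p^I$. This is $o(1)$ at $p_+$ and at least $2^{-O(Kra)}$ at $p_*^2$.

Expand $f_0$ as a monotone DNF. A term is specified by a piece, at most $r+3$ blocks, and one term from each of the piece's marks. Its narrow terms lie in distinct blocks, so their lengths add. If $l$ denotes their total length, Theorem 3.1 gives
$$\sum_{\text{terms}}e^{-l/K}\le|\mathcal M|\,m^{r+3}\,k^{2rK^{10}a}\big(e^{L/K}k^{2K^{81}a}\big)^3=2^{O(L/K)}.$$

For $\ln p\in U_2$, the terms with $l>L$ have total probability at most $2^{O(L/K)}(e^{1/K}p)^L$, which is negligible. Only $2^{O(L/K)}$ other terms exist. Those among them with more than $L$ variables also have negligible total probability.

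Delete both kinds of terms. This changes every $\partial_V\mathbb E_p$ with $|V|\le t$ negligibly, and leaves the required formula $f$. □

## 5. Conclusion

One weight factor is enough to expose a relevant variable of any non-constant Boolean function. We have shown that, for statistical query learners, all weight factors together are not enough to learn monotone DNF in polynomial time. Independently perturbed biases do suffice, so the two forms of smoothing differ even on monotone targets.

Three questions remain. First, we did not optimize the constant $c$ in Theorem 2.2, and the optimal exponent is not determined here. Second, the theorem is unconditional but concerns statistical queries, and it would be interesting to obtain hardness for all algorithms from a standard assumption. Third, our orientations are fixed before the target. We do not know whether monotone DNF becomes easy under a single random orientation drawn afterwards.
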